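# Inference under Arbitrary Covariate-Adaptive Randomization with a Small Pilot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a randomized controlled trial (RCT) with $n$ participants and imperfect compliance, in which treatment is assigned by a general known rule based on baseline covariates. The covariates are unrestricted, outcomes need not depend smoothly on them, and the instrumental variable (IV) estimator of the local average treatment effect (LATE) need not be asymptotically normal.

We show that a small random pilot reveals the entire distribution that the assignment rule induces in the IV estimator. The pilot size required is governed by one number, the typical inner product between two independent centered draws of the assignment. For stratification, matching, rerandomization and the Gram–Schmidt walk, any pilot of larger order than $\sqrt n$ suffices. Over all rules with a bounded assignment covariance matrix, the threshold is $n/\log n$. Both thresholds are sharp.

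The result yields a single test for the LATE for all such rules, at any compliance rate and at no first-order cost in power. The test is asymptotically exact under a stability condition that specifies no limit law. Without that condition, it is exact on average over shrinking neighborhoods of the population. When the estimator is asymptotically normal, any diverging number of pilot participants is enough for inference.

KEYWORDS: Covariate-adaptive randomization, pilot study, imperfect compliance, matched pairs, rerandomization, weak instruments.

JEL classification codes: C12, C14, C90

## 1 Introduction

This paper concerns RCTs in which a binary treatment is assigned by covariate-adaptive randomization (CAR) and participants may disregard their assignment. With potential outcomes $Y(0),Y(1)$ and potential decisions $D(0),D(1)$, the target is the LATE of Imbens and Angrist (1994),
$$\beta\equiv E[Y(1)-Y(0)\mid C],\qquad C\equiv\{D(1)>D(0)\}.$$

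Our starting point is Bugni and Gao (2023). Building on Bugni, Canay and Shaikh (2018, 2019), they construct asymptotically exact tests for $\beta$. They also show how a pilot can forecast the precision of a future RCT with finer strata. Their analysis keeps the number of strata fixed and needs many pilot observations in each. Yet they prove that refining the strata never increases the asymptotic variance, which points toward designs outside their framework.

Those designs raise two difficulties. First, with rich covariates, imbalance does not vanish. Cytrynbaum (2026) shows that no design is uniformly efficient, even over smooth outcome models, unless the dimension is $o(\log n)$. The distribution of the estimator then depends on a regression function that may be impossible to learn from the full experiment. Second, that distribution may be non-normal, as under rerandomization (Li, Ding and Rubin, 2018).

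We show that neither difficulty prevents forecasting or exact inference. Section 3 recovers the relevant distribution from the covariates of all $n$ participants and the outcomes of about $m$ of them. The following conditions are sufficient for every scheme in the class, and necessary for some scheme in it.

| Class of assignment schemes | Condition on the pilot |
|---|---|
| Sub-Gaussian (stratification, matching, rerandomization at a fixed acceptance rate, Gram–Schmidt walk) | $m/\sqrt n\to\infty$ |
| Bounded assignment covariance matrix | $m/(n/\log n)\to\infty$ |
| Coherence of order $\rho_n$ (defined in Section 2) | $m/\rho_n\to\infty$ |

Section 4 turns the forecast into an Anderson–Rubin (1949) test that needs no central limit theorem for the design. Section 5 treats asymptotically normal designs, for which $m\to\infty$ suffices. This gives exact inference for matched pairs even when the matches are poor.

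Earlier exact tests are derived one class of designs at a time. Those for matched pairs (Bai, Romano and Shaikh, 2022; Bai, Guo, Shaikh and Tabord-Meehan, 2025) assume that matching discrepancies vanish. Work on general designs gives variance bounds that are typically conservative under heterogeneous effects (Aronow and Samii, 2017; Chattopadhyay and Imbens, 2024; Klosin and Roth, 2026). Work on pilots studies the choice of strata or treatment probabilities (Bai, 2022; Tabord-Meehan, 2023; Cai and Rafi, 2024; Yamin, 2026). We know of no earlier result that recovers the sampling distribution under a general design from a pilot.

Several ingredients have precedents.

- Kong and Valiant (2018) estimate explained variance from samples too small to estimate the regression function.
- Aaronson and Ambainis (2018) estimate low-degree polynomials from a random subset of their arguments. Our polynomial has degree $n$, and it is the product that McLeish (1974) used to prove central limit theorems.
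- Zinger (1980) adds a small random sample to a systematic one to make its variance estimable. This is the closest antecedent of Section 5.
- Our lower bounds use the mixture method (Ingster and Suslina, 2003) and priors that agree at low frequencies, as in deconvolution (Fan, 1991).

Section 2 gives the model, Sections 3–5 give the results, and Section 6 concludes. Proofs are in the appendix.

## 2 Setup and notation

Participant $i=1,\dots,n$ has underlying variables $W_i=(Y_i(1),Y_i(0),D_i(1),D_i(0),Z_i)$, where $Z_i$ takes values in an arbitrary measurable space. The space, the population $Q$ and the assignment scheme may all change with $n$, while the constant $M$ below does not. Our limits are therefore uniform over the classes described.

The scheme generates $A=(A_1,\dots,A_n)\in\{0,1\}^n$ from $Z^{(n)}=(Z_1,\dots,Z_n)$, with target propensity $\pi(z)$. Write
$$p_1=\pi,\quad p_0=1-\pi,\quad \xi_i=A_i-\pi(Z_i),\quad w_i=\frac{\xi_i}{p_1(Z_i)p_0(Z_i)},\quad \Omega=E[\xi\xi'\mid Z^{(n)}].$$
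For real $b,k$, let $U_i(a)=Y_i(D_i(a))-bD_i(a)-k$ and $\mu_a(z)=E[U(a)\mid Z=z]$. Define
$$g=\frac{\mu_1}{p_1}+\frac{\mu_0}{p_0},\qquad \tau=\mu_1-\mu_0,\qquad v=E\sum_{a}\frac{V[U(a)\mid Z]}{p_a(Z)},\qquad s^2=v+E[\tau(Z)^2].$$
Unless stated otherwise, these are evaluated at $b=\beta$ and at
$$k=\kappa\equiv E\sum_a p_a(Z)\{Y(D(a))-\beta D(a)\}.$$

**Assumption 2.1.** The $W_i$ are i.i.d. with law $Q$, and

(a) $E[Y(d)^4\mid Z]\le M$ for $d=0,1$;

(b) $D(1)\ge D(0)$, $P(C)>0$ and $|\beta|\le M$;

(c) $v\ge 1/M$.

Part (b) implies $E[\tau(Z)]=0$, and it allows $P(C)\to0$ at any rate.

**Assumption 2.2.** The scheme satisfies the following conditions almost surely.

(a) $A$ is independent of $(W_i)_{i\le n}$ given $Z^{(n)}$, and its conditional law is known.

(b) $P(A_i=1\mid Z^{(n)})=\pi(Z_i)\in[1/M,1-1/M]$.

(c) For a known $\rho_n\ge\sqrt n$ and a conditionally independent copy $\tilde\xi$ of $\xi$,
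$$E[\exp(|\xi'\tilde\xi|/\rho_n)\mid Z^{(n)}]\le2 .$$

We call $\rho_n$ the *coherence* of the scheme. Part (c) is not a restriction, since it always holds with $\rho_n=2n$. The next lemma relates coherence to the operator norm $\|\Omega\|$, which is Efron's (1971) measure of accidental bias.

**Lemma 2.1.**

(a) Assumption 2.2 implies $\|\Omega\|\le\sqrt2\rho_n$.

(b) If $\|\Omega\|\le\lambda<n$, one may take $\rho_n=\max\{\sqrt n,\ 2n/\log(n/\lambda)\}$.

(c) If $E[e^{u'\xi}\mid Z^{(n)}]\le\Gamma e^{\Lambda\|u\|^2}$ for all $u\in\mathbb R^n$, one may take $\rho_n=\max\{\sqrt n,\ 3\sqrt{n\Lambda\log(2\Gamma)}\}$.

Thus $\rho_n=o(n)$ is available exactly when $\|\Omega\|=o(n)$. This is a minimal requirement. Indeed, $E[\tilde\xi'\Omega\tilde\xi\mid Z^{(n)}]\ge\|\Omega\|^2$, so if it fails, there are bounded vectors $y$ for which $n^{-1}\xi'y$ does not vanish. We call a scheme *sub-Gaussian* if (c) holds with bounded $\Gamma$ and $\Lambda$.

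**Example 2.1 (Stratification and matching).** Group the participants by any rule based on $Z^{(n)}$. In each group, treat a uniformly chosen subset of the target size, rounded at random if needed. This includes simple random sampling, stratified block randomization (SBR) with any number of strata, and matched pairs. The assignments are negatively associated (Borcea, Brändén and Liggett, 2009). Splitting $u$ by sign and applying Cauchy–Schwarz and Hoeffding's lemma gives $\Gamma=1$ and $\Lambda=1/4$.

**Example 2.2 (Rerandomization).** Draw from Example 2.1 with $\pi=1/2$ until a criterion that is symmetric in the two arms is met. If the acceptance probability is at least $q_n$, then $\Gamma=1/q_n$. Even $q_n=e^{-o(n)}$ gives $\rho_n=o(n)$.

**Example 2.3 (Gram–Schmidt walk).** With $\pi=1/2$ and robustness parameter $\phi$, Harshaw, Sävje, Spielman and Zhang (2024) show that $E[e^{2u'\xi}\mid Z^{(n)}]\le e^{\|u\|^2/(2\phi)}$. The scheme is sub-Gaussian for fixed $\phi>0$.

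**The pilot and the estimator.** The researcher observes $Z^{(n)}$. Participant $i$ enters the pilot if $R_i=1$, where the $R_i$ are i.i.d. Bernoulli$(\varepsilon)$ and $\varepsilon=m/n$. Pilot participants are assigned by fair coins $A_i^P$, and the others receive $A_i$. The variables $R_i$ and $A_i^P$ are independent of everything else. The observed outcome and decision are $Y_i$ and $D_i$.

Let $\hat\beta$ be the slope in the IV regression of $Y_i$ on $(1,D_i)$, with instruments $(1,w_i)$, among non-pilot participants. For constant $\pi$ this is the "two sample" estimator of Bugni and Gao (2023). With $\bar Y,\bar D$ denoting non-pilot means, define
$$T_n(b)=\frac1{\sqrt n}\sum_i(1-R_i)w_i\{Y_i-\bar Y-b(D_i-\bar D)\}=\hat P(C)\sqrt n(\hat\beta-b),$$
where $\hat P(C)=n^{-1}\sum_i(1-R_i)w_i(D_i-\bar D)$. Let $T_n^\circ(b)$ be the same statistic in the RCT with no pilot.

**The distribution of interest.** Let
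$$I_n=\frac1{\sqrt n}\sum_i\xi_ig(Z_i),\qquad \chi_n(t)=E[e^{\iota tI_n}\mid Z^{(n)}],\qquad \iota=\sqrt{-1}.$$
With $G$ an independent standard normal variable, set
$$\nu_n\equiv\text{the law of }I_n+sG\text{ given }Z^{(n)}.\tag{2.1}$$
When $Z$ is a stratum label, $s^2/P(C)^2$ is the variance $V_{\rm sat}$ of Bugni and Gao (2023). The term $I_n$ is the imbalance that the scheme leaves behind. The next assumption, which is not needed in Section 3, makes $\nu_n$ the approximate sampling distribution of $T_n(\beta)$.

**Assumption 2.3.**

(a) $I_n=O_p(1)$ and $n^{-1/2}\sum_iw_i=O_p(1)$.

(b) Either (i) $\chi_n(t)-E\chi_n(t)\overset p\to0$ for each $t$, or (ii) $E[\tau(Z)^2]\to0$.

Part (a) is automatic when $\|\Omega\|$ is bounded. Condition (i) says that the conditional law of the imbalance is asymptotically nonrandom. It weakens Assumption 2.3(b) of Bugni and Gao (2023), which prescribes a particular normal limit. For matched pairs, it asks only that $n^{-1}\sum_{\rm pairs}(g(Z_i)-g(Z_j))^2$ concentrate around its mean, which need not tend to zero. Condition (ii) holds when the conditional LATE is constant. It also holds whenever $P(C)\to0$, since $\tau(Z)^2$ is bounded by a multiple of $P(C\mid Z)$.

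## 3 Forecasting the distribution from the pilot

Fix $b$, and set $h=(m\rho_n)^{-1/4}$ and $L=\{\log(m/\rho_n)\}^{1/4}$. Let $k$ be
$$\frac2m\sum_iR_i\,p_{A_i^P}(Z_i)(Y_i-bD_i),$$
rounded down to a multiple of $h$. The rounding is Le Cam's discretization device. Define
$$\hat g_i=\frac{2R_i(Y_i-bD_i-k)}{\varepsilon\,p_{A_i^P}(Z_i)},\qquad \hat\sigma^2=\frac1n\sum_i\hat g_i(Y_i-bD_i-k).\tag{3.1}$$
Let $E^*$ average over a fresh draw $\xi^*$ from the scheme, with the data held fixed. Our estimator is
$$\hat\psi(t)=e^{-\hat\sigma^2t^2/2}\,E^*\prod_{i=1}^n\Big(1+\frac{\iota t\,\xi_i^*\hat g_i}{\sqrt n}\Big),\qquad
\hat\nu_b[x,y]=\frac1{2\pi}\int_{-L}^L\frac{e^{-\iota tx}-e^{-\iota ty}}{\iota t}\hat\psi(t)\,dt.\tag{3.2}$$
It uses no outcome outside the pilot. We measure its error by $d(\nu,\nu')=\sup_{x<y}|\nu[x,y]-\nu'[x,y]|$.

**Theorem 3.1 (Main result).** Suppose that Assumptions 2.1 and 2.2 hold and $m/\rho_n\to\infty$. Then
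$$d(\hat\nu_\beta,\nu_n)\overset p\to0 .$$
If $P(C)\ge1/M$, the same holds for $\hat\nu_b$ with $b=h\lfloor\tilde\beta/h\rfloor$, where
$$\tilde\beta=\frac{\sum_iR_i(2A_i^P-1)Y_i}{\sum_iR_i(2A_i^P-1)D_i}.$$

We make three comments. First, $\hat g_i$ is a very poor estimate of $g(Z_i)$. It is zero for almost every participant, and its variance has order $n/m$. Simulating $I_n$ with $\hat g_i$ in place of $g(Z_i)$ would mostly reproduce this noise. The product in (3.2) is affine in each $\hat g_i$, so the noise causes no bias. After averaging over $\xi^*$, the noise enters the variance essentially through $\xi'\tilde\xi/m$, which explains the role of coherence.

Second, Theorem 6.2 of Bugni and Gao (2023) forecasts a variance when every stratum has many pilot observations. Theorem 3.1 forecasts a distribution even when almost every stratum has none.

Third, $E^*$ can be approximated by simulating the scheme. The second moment of one simulated product is at most $\exp(O(t^2n/m))$, so plain simulation can be expensive for very small pilots. Our thresholds concern information rather than computation.

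The next result shows that the condition on $m$ cannot be weakened.

**Theorem 3.2 (Sharpness).** Let $M$ be a sufficiently large constant. In each case below there is a sequence of schemes with $\pi\equiv1/2$ for which no estimator based on $Z^{(n)}$ and the pilot is consistent for $\nu_n$ along all sequences of populations satisfying Assumption 2.1.

(a) $m=O(\sqrt n)$, and the scheme is SBR.

(b) $m=O(\rho_n)$, and the scheme has coherence $O(\rho_n)$, for any given $\sqrt n\le\rho_n\le n$.

(c) $m=O(n/\log n)$, and the scheme has $\|\Omega\|\le2$.

This holds even if compliance is perfect, outcomes are binary, and $\beta=0$ is known.

Together with Lemma 2.1, the two theorems establish the table in the introduction. In particular, a bound on second moments of the assignment always permits a vanishing pilot fraction, but the saving may be only logarithmic.

## 4 Inference on the LATE

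To test $H_0:\beta=\beta_0$ at level $\alpha\in(0,1)$, reject when $\hat p(\beta_0)<\alpha$, where
$$\hat p(b)=1-\hat\nu_b\big[-|T_n(b)|,\,|T_n(b)|\big].$$
As a benchmark, let $p^\circ(b)=1-\nu_n[-|T^\circ_n(b)|,|T^\circ_n(b)|]$. This is the p-value of a researcher who knows $\nu_n$ and gives up no participants to a pilot.

**Theorem 4.1 (Exact test).** Suppose that Assumptions 2.1–2.3 hold, $m/\rho_n\to\infty$ and $m/n\to0$.

(a) Under $H_0$, $P(\hat p(\beta_0)<\alpha)\to\alpha$.

(b) Under Assumption 2.3(b)(i), the unconditional laws of $T_n(\beta)$ and $T_n^\circ(\beta)$ are within $o_p(1)$ of $\nu_n$ in the distance $d$.

(c) If $P(C)\ge1/M$ and $\beta_0-\beta=O(n^{-1/2})$, then $\hat p(\beta_0)-p^\circ(\beta_0)\overset p\to0$.

Part (a) allows arbitrarily weak compliance, and a suitable $m$ exists whenever $\|\Omega\|=o(n)$. Part (b) shows that the forecast also applies to a new RCT of size $n$ from the same population. Part (c) shows that the pilot has no first-order cost in power.

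Assumption 2.3(b) excludes schemes whose behavior changes with $n^{-1/2}$ fluctuations in the covariate distribution. It may be hard to verify for a complicated algorithm. The next result dispenses with it.

**Theorem 4.2 (Exactness on average).** Suppose that Assumptions 2.1 and 2.2 hold, $\|\Omega\|\le M$, $P(C)\ge1/M$, $m/\rho_n\to\infty$ and $m/n\to0$. Let $dQ_\theta=(1+\theta\tau(Z))\,dQ$, let $\beta_\theta$ be the LATE under $Q_\theta$, and let $a_n=n^{-2/5}$. Then
$$\frac1{2a_n}\int_{-a_n}^{a_n}P_\theta\big(\hat p(\beta_\theta)<\alpha\big)\,d\theta\to\alpha .$$

Thus no scheme with bounded $\|\Omega\|$ can make the test over-reject, or under-reject, by a fixed margin throughout this shrinking neighborhood.

## 5 Asymptotically normal schemes

If $\nu_n$ is approximately normal, only its variance $V_n$ is needed. Combining the pilot with the main experiment then removes the $\sqrt n$ requirement.

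Take $k=\bar Y-b\bar D$ in (3.1), write $\hat U_i=Y_i-bD_i-k$, and define
$$\hat V(b)=\frac1n\sum_i(1-R_i)w_i^2\hat U_i^2+\frac1n\sum_{i\ne j}\Omega_{ij}\,\hat g_i\,(1-R_j)w_j^2\hat U_j .$$

**Theorem 5.1 (Any diverging pilot).** Suppose that Assumptions 2.1 and 2.2 hold, $\|\Omega\|\le M$, $m\to\infty$ and $m/n\to0$.

(a) $\hat V(\beta)-V_n\overset p\to0$. If $P(C)\ge1/M$, then also $\hat V(\hat\beta)-V_n\overset p\to0$.

(b) Suppose in addition that Assumption 2.3(b) holds and that, for each $t$,
$$\chi_n(t)-\exp\big(-t^2V[I_n\mid Z^{(n)}]/2\big)\overset p\to0.\tag{5.1}$$
Then, under $H_0$, $P\big(T_n(\beta_0)^2>z_{1-\alpha/2}^2\hat V(\beta_0)\big)\to\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.

Condition (5.1) holds for every pairing rule based on $Z^{(n)}$, because $I_n$ is then a sum of conditionally independent terms of size $O(n^{-1/2})$. If $j(i)$ is the partner of $i$, the estimator becomes
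$$\hat V(b)=\frac4n\sum_{i:R_i=0}\hat U_i^2-\frac4m\sum_{i:R_i=1,\,R_{j(i)}=0}\hat U_i\hat U_{j(i)} .$$
Matched partners never share an assignment under the original scheme. A few independent coins supply those missing comparisons, whatever the quality of the matches.

## 6 Conclusions

A random pilot recovers the distribution that a general CAR scheme induces in the IV estimator, without recovering the regression function behind it. The coherence of the scheme gives the sharp worst-case pilot size. The resulting test replaces limit theory for individual designs with one construction.

The method needs the covariates of all participants and a pilot drawn at random from them. The results are asymptotic, and we have not studied finite-sample tuning. Our lower bounds concern forecasts made before the main experiment. We leave open whether inference afterwards can always be done with an arbitrarily slowly growing pilot when (5.1) fails.

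## A Appendix

### A.1 Additional notation

We write $g_i=g(Z_i)$, $\rho=\rho_n$ and $\delta=\rho/m$. The constant $K$ does not depend on $n$ and may change between occurrences. For $(b,k)$ in a bounded set, $|g|$, $|\tau|$ and $E[U(a)^4\mid Z]$ are at most $K$. Let $\sigma^2=E\sum_aU(a)^2/p_a(Z)$. Direct calculation gives
$$s^2=\sigma^2-E[p_1p_0g^2],\qquad w_i\mu_{A_i}(Z_i)=\tau(Z_i)+\xi_ig_i,\qquad \xi_i^2=(p_1p_0)(Z_i)+(1-2\pi(Z_i))\xi_i.\tag{A.1}$$
The characteristic function of $\nu_n$ is $\psi(t)=\chi_n(t)e^{-s^2t^2/2}$.

We use two elementary facts. If $G$ is independent of $(X,X')$ and $s,s'\ge1/K$, then the laws of $X+sG$ and $X'+s'G$ satisfy
$$d\le K(E|X-X'|+|s-s'|).\tag{A.2}$$
If $E[f(W,a)^2\mid Z]\le K$ for $a=0,1$ and $\|\Omega\|\le\lambda$, then
$$V\Big[n^{-1}\sum_if(W_i,A_i)\Big]\le K(1+\lambda)/n.\tag{A.3}$$
For (A.3), condition on $(Z^{(n)},A)$. The summands are then independent, with means of the form $f_0(Z_i)+\xi_if_1(Z_i)$ for bounded $f_0,f_1$.

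### A.2 Auxiliary results

**Proof of Lemma 2.1.** Condition on $Z^{(n)}$ and put $O=\xi'\tilde\xi$. Then $|O|\le n$ and $EO^2=\|\Omega\|_F^2$.

For (a), the inequality $x^2\le2(e^{|x|}-1)$ gives $\|\Omega\|^2\le EO^2\le2\rho^2$.

For (b), note that $EO^2\le\lambda\operatorname{tr}\Omega\le\lambda n/4$. Put $r=n/\lambda$ and $x=|O|\log r/(2n)$, so that $e^x\le\sqrt r$. Then
$$Ee^x\le1+Ex+\frac{\sqrt r}2Ex^2\le1+\frac{\log r}{4\sqrt r}+\frac{(\log r)^2}{32\sqrt r}\le2 .$$

For (c), conditioning on $\tilde\xi$ gives $Ee^{u|O|}\le2\Gamma e^{\Lambda u^2n}$ for $u>0$. Take $u^2=\log(2\Gamma)/(\Lambda n)$ and $j=2\log_2(2\Gamma)\ge2$. Jensen's inequality gives $Ee^{u|O|/j}\le2$, and $j/u\le3\sqrt{n\Lambda\log(2\Gamma)}$. ∎

The next lemma is the core of the paper.

**Lemma A.1.** Let $\xi$ be a random vector in $[-1,1]^n$ with $E\exp(|\xi'\tilde\xi|/\rho)\le2$, where $\sqrt n\le\rho\le m$. For real $t$, define
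$$\Pi(x)=E\prod_i(1+\iota t\xi_ix_i/\sqrt n),\qquad x\in\mathbb R^n.$$
Let $X_1,\dots,X_n$ be independent real variables with means $g_i\in[-K,K]$ and variances at most $K^2n/m$. Put $u=K|t|$. If $\delta u^2(1+u)^2\le1/2$, then
$$E|\Pi(X)-\Pi(g)|^2\le2\delta\,u^2(1+u)^2e^{u^2}.$$

*Proof.* Let
$$a_i=1+\frac{\iota t\xi_ig_i}{\sqrt n},\qquad \tilde a_i=1-\frac{\iota t\tilde\xi_ig_i}{\sqrt n},\qquad e_i=\frac{\iota t(X_i-g_i)}{\sqrt n}.$$
Expanding the product gives
$$\Pi(X)=\sum_{J\subseteq\{1,\dots,n\}}c_J\prod_{i\in J}e_i,\qquad c_J=E\Big[\prod_{i\in J}\xi_i\prod_{i\notin J}a_i\Big],\qquad c_\emptyset=\Pi(g).$$
The products $\prod_{i\in J}e_i$ are orthogonal, and $E|e_i|^2\le r\equiv u^2/m$. Writing $|c_J|^2$ as an expectation over $(\xi,\tilde\xi)$, we obtain
$$E|\Pi(X)-\Pi(g)|^2\le\sum_{J\ne\emptyset}r^{|J|}|c_J|^2=E\Big[\prod_ia_i\tilde a_i\,\Big\{\prod_i(1+z_i)-1\Big\}\Big],\qquad z_i=\frac{r\xi_i\tilde\xi_i}{a_i\tilde a_i}.\tag{A.4}$$

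We have $|a_i|,|\tilde a_i|\ge1$ and $\prod_i|a_i\tilde a_i|\le e^{u^2}$. Also $|(a_i\tilde a_i)^{-1}-1|\le2u/\sqrt n$. Hence $|z_i|\le r\le1/2$ and
$$\Big|\sum_iz_i\Big|\le r|\xi'\tilde\xi|+2ur\sqrt n .$$
Since $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$,
$$\Big|\prod_i(1+z_i)-1\Big|\le\exp\big(r|\xi'\tilde\xi|+2ur\sqrt n+nr^2\big)-1 .$$

Now $r\rho=\delta u^2\le1$, so Jensen's inequality gives $Ee^{r|\xi'\tilde\xi|}\le e^{\delta u^2}$. Because $\sqrt n/m\le\delta\le1$, we also have $2ur\sqrt n+nr^2\le\delta(2u^3+u^4)$. Thus (A.4) is at most $e^{u^2}\{\exp(\delta u^2(1+u)^2)-1\}$, which proves the claim. ∎

### A.3 Proofs of results in Section 3

**Proof of Theorem 3.1.** In Steps 1 and 2, $(b,k)$ is deterministic and within $O(h)$ of $(\beta,\kappa)$, and all objects are evaluated at $(b,k)$. Since $h\to0$, we have $s^2\ge1/(2M)$ for large $n$.

*Step 1: the characteristic function.* We show that, for large $n$ and all $|t|\le L$,
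$$E|\hat\psi(t)-\psi(t)|\le K|t|e^{Kt^2}\sqrt\delta.\tag{A.5}$$
Given $Z^{(n)}$, the $\hat g_i$ are independent, with means $g_i$ and variances at most $K^2n/m$. Lemma A.1 applies because $\delta L^4\to0$. As $\hat\sigma^2\ge0$, replacing $\hat\psi(t)=e^{-\hat\sigma^2t^2/2}\Pi(\hat g)$ by $e^{-\hat\sigma^2t^2/2}\Pi(g)$ causes an error within the bound (A.5).

For real $x$, write $\log(1+\iota x)=\iota x+x^2/2+r(x)$. Then $r'(x)=-\iota x^2/(1+\iota x)$, so $|r(x)|\le|x|^3/3$. Let $I_n^*$ be $I_n$ computed from $\xi^*$, and let $S=n^{-1}\sum_i\xi_i^{*2}g_i^2$. It follows that
$$e^{-\hat\sigma^2t^2/2}\Pi(g)-\psi(t)=E^*\Big[e^{\iota tI_n^*}\big\{e^{t^2(S-\hat\sigma^2)/2+r_n}-e^{-t^2s^2/2}\big\}\Big],\qquad |r_n|\le\frac{K|t|^3}{\sqrt n}.$$
Both exponentials in braces have modulus at most $e^{Kt^2}$. Their difference is therefore at most
$$e^{Kt^2}\big(t^2|S-\hat\sigma^2+s^2|+|r_n|\big).$$
The variable $S$ has mean $E[p_1p_0g^2]$ and variance at most $K\rho/n$, by (A.3) and Lemma 2.1(a). The variable $\hat\sigma^2$ has mean $\sigma^2$ and variance at most $K/m$. By (A.1), $E|S-\hat\sigma^2+s^2|\le K\sqrt\delta$. Since $n^{-1/2}\le\sqrt\delta$, this proves (A.5).

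*Step 2: inversion.* The inversion formula, (A.5) and the bound $|\psi(t)|\le e^{-s^2t^2/2}$ give
$$E\,d(\hat\nu,\nu_n)\le KLe^{KL^2}\sqrt\delta+K\int_L^\infty\frac{e^{-s^2t^2/2}}t\,dt .$$
Both terms vanish because $L^2=\sqrt{\log(1/\delta)}\to\infty$.

*Step 3: the estimated constants.* Moving $(b,k)$ by $O(h)$ changes $g$ uniformly by $O(h)$ and changes $s$ by $O(h)$. The change in $I_n$ has conditional second moment at most $Kh^2\|\Omega\|\le K\sqrt\delta$. By (A.2), $\nu_n$ changes by $o(1)$.

The pilot averages defining $k$ have errors $O_p(m^{-1/2})$. So does $\tilde\beta$ when $P(C)\ge1/M$. These errors are $o_p(h)$, because $h\sqrt m=\delta^{-1/4}$. After rounding, the pair $(b,k)$ actually used therefore lies, with probability tending to one, in a deterministic set of boundedly many points within $O(h)$ of $(\beta,\kappa)$. A union bound and Step 2 finish the proof. The argument also covers any deterministic $b=\beta+O(h)$. ∎

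**Proof of Theorem 3.2.** All populations below have perfect compliance and $Y(0)=Y(1)=Y\in\{-1,1\}$ with $EY=0$. Thus $\beta=\kappa=0$, $\tau=0$, $g=4E[Y\mid Z]$ and $s^2=4E\,V[Y\mid Z]$. Consistency along every sequence of populations implies uniform consistency, and hence consistency under any sequence of priors.

*Parts (a) and (b).* In (a), put $\rho=\sqrt n$. Let $q=\lceil n^2/(4\rho^2)\rceil$ and $\gamma^2=q/(4n)$. Let $Z=(J,S)$ be uniform on $\{1,\dots,q\}\times\{-1,1\}$.

Under $Q_0$, let $E[Y\mid Z]=0$, so that $\nu_n=N(0,4)$. Under the alternative, let $E[Y\mid Z]=\gamma\theta_JS$, with a uniform prior on $\theta\in\{-1,1\}^q$. The likelihood ratio of the data is
$$\ell=E_\theta\prod_i(1+R_i\gamma\theta_{J_i}S_iY_i).$$
With $\tilde\theta$ an independent copy of $\theta$,
$$E_0\ell^2=E\Big(1+\frac{\varepsilon\gamma^2\theta'\tilde\theta}q\Big)^n\le\exp\Big(\frac{m^2\gamma^4}{2q}\Big)=\exp\Big(\frac{m^2q}{32n^2}\Big)=O(1).$$
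By Cauchy–Schwarz, an estimator that is consistent under $Q_0$ also converges to $N(0,4)$ under the alternative. It remains to show that $\nu_n$ does not.

For (a), use SBR on the $2q$ values of $Z$. In each stratum, $g$ is constant and $|\sum\xi_i|\le1/2$. The variance of $\nu_n$ is thus at most $4-4\gamma^2+8q\gamma^2/n\to31/8$. Such centered laws stay away from $N(0,4)$.

For (b), let $n_j=\#\{i:J_i=j\}$. Since $E\sum_jn_j^2\le5\rho^2$, the event $\mathcal E=\{\sum_jn_j^2\le10\rho^2\}$ has probability at least $1/2$. On $\mathcal E$, set $\xi_i=S_i\eta_{J_i}/2$, with independent fair signs $\eta_j$. Off $\mathcal E$, use independent coins. On $\mathcal E$ we have $\xi'\tilde\xi=\sum_jn_j\eta_j\tilde\eta_j/4$, so Hoeffding's inequality gives coherence $O(\rho)$.

Also on $\mathcal E$, we have $I_n=2\gamma n^{-1/2}\sum_jn_j\eta_j\theta_j$. Hence $\nu_n$ has a bounded fourth moment, and its variance is
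$$4-4\gamma^2+\frac{4\gamma^2}n\sum_jn_j^2\ \ge\ 5-\frac qn\ \ge\ \frac92$$
for large $n$, where we used $\sum_jn_j^2\ge n^2/q$. By uniform integrability, these laws also stay away from $N(0,4)$.

*Part (c).* Suppose that $m\le cn/\log n$. We proceed in three steps.

*Step 1: construction.* Let $Z_i$ be uniform on $\{-1,1\}^n$, and let $\mathbf Z$ be the matrix with rows $Z_i'$. Draw a uniform index $J$ and a fair sign $\eta$, and set $\xi_i=\eta Z_{iJ}/2$. Then $\Omega=\mathbf Z\mathbf Z'/(4n)$. If this matrix has norm above 2, use independent coins instead. That event has vanishing probability, because $\|\mathbf Z\|/\sqrt n\overset p\to2$ (Yin, Bai and Krishnaiah, 1988).

Let $Y=\operatorname{sign}(Y^*)$, where $Y^*=\theta'Z/\sqrt n+G'$ and $G'$ is an independent standard normal variable. Under prior $r\in\{0,1\}$, the coordinates of $\theta$ are i.i.d. with density $f_r$, where
$$f_0(x)\propto\Big(\frac{\sin(x/4)}x\Big)^4,\qquad f_1(x)=f_0(x)\{1+\cos((T+1)x)\},\qquad T^2=8c .$$
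The characteristic function $\varphi_0$ of $f_0$ is supported on $[-1,1]$, and that of $f_1$ is
$$\varphi_1(t)=\varphi_0(t)+\tfrac12\varphi_0(t-T-1)+\tfrac12\varphi_0(t+T+1).$$
They agree on $[-T,T]$ and differ at $T+1$. Both densities are symmetric with the same finite variance $\varsigma^2$. With prior probability tending to one, $\|\theta\|^2\le2\varsigma^2n$, and then Assumption 2.1 holds with an absolute constant.

*Step 2: the priors cannot be distinguished.* Let $\Delta_\omega$ be the convolution of $f_1-f_0$ with $N(0,\omega^2)$. Its Fourier transform is $(\varphi_1-\varphi_0)(t)e^{-\omega^2t^2/2}$, which is continuously differentiable and supported on $T\le|t|\le T+2$. Cauchy–Schwarz and Plancherel's identity give
$$\|\Delta_\omega\|_1\le K\|(1+x^2)^{1/2}\Delta_\omega\|_2\le K(1+\omega^2)e^{-\omega^2T^2/2}.\tag{A.6}$$
Moreover, $\|\Delta_\omega\|_1$ is nonincreasing in $\omega$.

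Reveal $Y_i^*$ for the pilot participants. Condition on $\mathbf Z$ and the pilot set $\mathcal P$. With probability tending to one, $|\mathcal P|\le2cn/\log n$. Switch the law of $\theta_j$ from $f_0$ to $f_1$, one coordinate at a time.

Given the other coordinates, the data are a known shift of $\theta_jx_j+N(0,\mathrm{Id})$, where $\|x_j\|^2=|\mathcal P|/n$. Observing them is equivalent to observing $\theta_j+N(0,n/|\mathcal P|)$. By (A.6) with $\omega^2=\log n/(2c)$, each switch changes the law of the data by at most $Kn^{-2}\log n$ in total variation. The sum over the $n$ switches tends to zero.

*Step 3: the targets differ.* Let $F=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Outside an event of vanishing probability,
$$I_n=\frac{2\eta}{\sqrt n}\sum_iZ_{iJ}F(\theta'Z_i/\sqrt n).$$
To compute its unconditional law, we may take $J=1$ by exchangeability. For almost every sequence $\theta_1,\theta_2,\dots$, Lindeberg's theorem gives $X\equiv n^{-1/2}\sum_{j=2}^n\theta_jZ_{1j}\overset d\to N(0,\varsigma^2)$. Therefore, given $\theta$,
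$$\sqrt n\,E[Z_{11}F(\theta'Z_1/\sqrt n)]=\frac{\sqrt n}2E\Big[F\Big(X+\frac{\theta_1}{\sqrt n}\Big)-F\Big(X-\frac{\theta_1}{\sqrt n}\Big)\Big]\to a\theta_1,$$
where $a=EF'(\varsigma G)>0$.

Given $\theta$, the summands of $I_n$ are bounded and i.i.d. Hence $\eta I_n$ converges in law to $N(2a\theta_1,4EF(\varsigma G)^2)$, while $s^2\to4-4EF(\varsigma G)^2$. Under prior $r$, it follows that
$$E\psi(t)\to\varphi_r(2at)e^{-2t^2}.$$
The two limits are characteristic functions of distinct continuous laws. So $E\nu_n[x,y]$ has different limits under the two priors for some $x<y$. A consistent estimator of $\nu_n[x,y]$, clipped to $[0,1]$, would have these different limiting expectations. This contradicts Step 2. ∎

### A.4 Proofs of results in Section 4

**Proof of Theorem 4.1.** By Lemma 2.1(a), $\|\Omega\|=o(n)$, so (A.3) is a law of large numbers.

*Step 1: representation.* Write $U_i=U_i(A_i)$ for every participant, including those in the pilot. For $x_i\in\{w_iU_i,w_i,U_i\}$, independence of the $R_i$ gives
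$$n^{-1/2}\sum_i(1-R_i)x_i=(1-\varepsilon)n^{-1/2}\sum_ix_i+O_p(\sqrt\varepsilon).$$
Since $EU_i=0$, the non-pilot mean of $U_i$ is $o_p(1)$. By (A.1) and Assumption 2.3(a),
$$T_n(\beta)=H_n+I_n+N_n+o_p(1),\tag{A.7}$$
where
$$H_n=n^{-1/2}\sum_i\tau(Z_i),\qquad N_n=n^{-1/2}\sum_iw_i\{U_i-\mu_{A_i}(Z_i)\}$$
have mean zero and bounded variance. The same representation holds for $T_n^\circ(\beta)$.

Given $(Z^{(n)},A)$, the summands of $N_n$ are independent and centered, with bounded third moments. By (A.3), the conditional variance of $N_n$ is $v+o_p(1)$. The Berry–Esseen theorem gives
$$\sup_x|P(N_n\le x\mid Z^{(n)},A)-\Phi(x/\sqrt v)|\overset p\to0.\tag{A.8}$$

*Step 2: condition (i).* By (A.7), (A.8), condition (i) and the central limit theorem for $H_n$,
$$Ee^{\iota tT_n(\beta)}=e^{-vt^2/2}E[e^{\iota tH_n}\chi_n(t)]+o(1)=E\psi(t)+o(1).$$
Also $\psi(t)-E\psi(t)\overset p\to0$. By tightness, every subsequence has a further subsequence along which $E\psi$ converges to the characteristic function of a law $\nu$. This law is continuous, since it has a nondegenerate normal component.

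Along that subsequence, $T_n(\beta)$ and $T_n^\circ(\beta)$ converge in law to $\nu$, and $d(\nu_n,\nu)\overset p\to0$. This proves (b). By Theorem 3.1,
$$\hat p(\beta)=1-\nu[-|T_n(\beta)|,|T_n(\beta)|]+o_p(1),$$
which converges to the uniform law. This proves (a) under (i).

*Step 3: condition (ii).* Here $H_n=o_p(1)$ and $s^2-v\to0$. By (A.8), the law of $I_n+N_n$ given $Z^{(n)}$ is within $o_p(1)$ of $\nu_n$. The map $x\mapsto\nu_n[-x,x]$ is a $Z^{(n)}$-measurable distribution function with Lipschitz constant at most $K$. The conditional probability integral transform and (A.7) show that $\nu_n[-|T_n(\beta)|,|T_n(\beta)|]$ is asymptotically uniform. Theorem 3.1 now gives (a).

*Step 4: local alternatives.* By (A.3), $\hat P(C)=P(C)+o_p(1)$, with or without the pilot. Hence $T_n(\beta_0)-T_n^\circ(\beta_0)=o_p(1)$. Since $n^{-1/2}\le h$, the proof of Theorem 3.1 gives $d(\hat\nu_{\beta_0},\nu_n)\overset p\to0$. The density of $\nu_n$ is bounded, so (c) follows. ∎

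**Proof of Theorem 4.2.** Draw $\theta$ uniformly from $[-a_n,a_n]$ and work under the joint law of $\theta$ and the data. Objects without a subscript $\theta$ are defined from $Q$. Put $V_H=E_Q[\tau^2]$ and $c(z)=P(C\mid Z=z)$. Then
$$(\beta_\theta-\beta)E_\theta[c(Z)]=E_\theta[\tau(Z)]=\theta V_H.\tag{A.9}$$
In passing from $Q$ to $Q_\theta$, the quantities $\beta,\kappa,g,v$ and $s$ therefore change by $O(a_n)$. As $\|\Omega\|\le M$, the variables $I_n,N_n$ and the law $\nu_n$ change by $o_p(1)$.

Theorem 3.1, (A.7) and (A.8) hold along every sequence $Q_{\theta_n}$, and hence under the joint law. The term that replaces $H_n$ in (A.7) is
$$H_{n,\theta}=H_n-(\beta_\theta-\beta)n^{-1/2}\sum_ic(Z_i).$$
By (A.9), $H_{n,\theta}=X_n+o_p(1)$, where $X_n=H_n-\sqrt n\theta V_H$. In particular $X_n=O_p(1)$, and
$$T_n(\beta_\theta)=X_n+I_n+N_n+o_p(1),\qquad d(\hat\nu_{\beta_\theta},\nu_n)\overset p\to0 .$$

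Pass to a subsequence along which $V_H$ converges. If the limit is zero, then $X_n=o_p(1)$ and Step 3 above applies.

Otherwise, note that $\sum_i\tau(Z_i)^2=nV_H+O_p(na_n)$ and $na_n^3\to0$. Uniformly over $|\vartheta|\le a_n$,
$$\sum_i\log(1+\vartheta\tau(Z_i))=\frac{H_n^2}{2V_H}-\frac{(H_n-\sqrt n\vartheta V_H)^2}{2V_H}+o_p(1).$$
By Bayes' rule, the law of $X_n$ given $Z^{(n)}$ is within $o_p(1)$, in total variation, of $N(0,V_H)$ truncated to an interval. The endpoints of that interval are $X_n-\sqrt n(a_n-\theta)V_H$ and $X_n+\sqrt n(a_n+\theta)V_H$. They diverge to $-\infty$ and $+\infty$ in probability, so the truncation is negligible.

Given $Z^{(n)}$, the pair $(I_n,N_n)$ is independent of $\theta$, and hence of $X_n$. Since $s^2=v+V_H$, the conditional law of $X_n+I_n+N_n$ is within $o_p(1)$ of $\nu_n$. The argument of Step 3 shows that $\hat p(\beta_\theta)$ is asymptotically uniform. ∎

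### A.5 Proofs of results in Section 5

**Proof of Theorem 5.1.** First take $(b,k)$ deterministic and bounded. Let $\Omega_0$ be $\Omega$ with its diagonal set to zero, so that $\|\Omega_0\|\le K$ and $\|\Omega_0\|_F^2\le Kn$. Put $y_j=(1-R_j)w_j^2U_j(A_j)$. The second term of $\hat V$ is $n^{-1}\hat g'\Omega_0y$.

Given $(Z^{(n)},A)$, the pairs $(\hat g_i,y_i)$ are independent across $i$. Their variances are at most $K/\varepsilon$ and $K$. Their means are $g_i$ and
$$\bar y_i=(1-\varepsilon)(g_i+\xi_if_i),\qquad f_i=(\mu_1/p_1^2-\mu_0/p_0^2)(Z_i).$$
Split $\hat g'\Omega_0y-g'\Omega_0\bar y$ into its two linear parts and its centered bilinear part. Because $\Omega_0$ has zero diagonal, each part has mean zero. The total conditional variance is at most
$$K\big(\varepsilon^{-1}\|\Omega_0\bar y\|^2+\|\Omega_0g\|^2+\varepsilon^{-1}\|\Omega_0\|_F^2\big)\le Kn^2/m .$$
Given $Z^{(n)}$, the sum $\sum_j\xi_jf_j(\Omega_0g)_j$ has mean zero and variance at most $K\|\Omega\|\,\|\Omega_0g\|^2\le Kn$. The first term of $\hat V$ is $\sigma^2+o_p(1)$, by (A.3) and $\varepsilon\to0$. Therefore
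$$\hat V=\sigma^2+n^{-1}g'\Omega_0g+o_p(1).\tag{A.10}$$

Both $\hat V$ and the leading expression in (A.10) are quadratic polynomials in $(b,k)$, and the latter has bounded coefficients. Applying (A.10) on a $3\times3$ grid centered at $(\beta,\kappa)$ makes it uniform near that point. We may thus substitute consistent estimates. The estimate $\bar Y-\beta\bar D$ is consistent for $\kappa$. When $P(C)\ge1/M$, (A.7) shows that $(\hat\beta,\bar Y-\hat\beta\bar D)$ is consistent for $(\beta,\kappa)$. Finally, (A.1) gives
$$V_n=s^2+n^{-1}g'\Omega g=\sigma^2+n^{-1}g'\Omega_0g+o_p(1).$$
This proves (a).

For (b), the difference between $\psi(t)$ and $e^{-V_nt^2/2}$ vanishes in probability by (5.1), and it is bounded by $Kt^2e^{-s^2t^2/2}$. Inversion and dominated convergence, together with (a), give $d(N(0,\hat V(\beta)),\nu_n)\overset p\to0$. Here $\hat V(\beta)>0$ with probability tending to one.

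Steps 1–3 of the proof of Theorem 4.1 use $m/\rho\to\infty$ only to obtain $\|\Omega\|=o(n)$ and a consistent estimator of $\nu_n$. Both are available here, so those steps prove (b). ∎
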